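# One Leftover Slot Pays for Efficient Reallocation: Fractional Endowments in a Closed-Credit Economy with I.I.D. Regular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the closed-credit slot market of Kim et al., a capacity reduction scales all endowments proportionally, and each agent is guaranteed the utility of its scaled endowment rounded down. We determine which reductions allow Pareto efficiency, Bayesian incentive compatibility, ex post individual rationality, and ex post nontrader neutrality to hold together. We consider one fully scheduled block without backlog, with affine value-to-go functions, nonbinding credit budgets, and agent-specific payments. Flight values are independent draws from a common bounded regular distribution. The four properties are then compatible if and only if some scaled endowment is not an integer. Thus a single slot left over by rounding finances fully efficient exchange, for any number of agents of any sizes. Under the same conditions, a prior-free dominant-strategy mechanism is efficient, individually rational, and free of deficit in expectation. Without regularity, no fixed number of leftover slots is enough.

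## I. Introduction

When an airport loses capacity, the slots that airlines already hold must be cut back and redistributed. Kim et al. [1] propose to scale all endowments by a common factor and then let airlines trade in artificial credits. They ask for four properties: individual rationality, nontrader neutrality, Pareto efficiency, and incentive compatibility. They show that these conflict in general, and their auction secures the first two while relaxing the others.

Their impossibility result uses a designated buyer and a designated seller, as in [2], and the scaling plays no part in it. Yet scaling has a side effect. Scaled endowments are usually fractional, and individual rationality protects only their integer parts. The fractional parts add up to a whole number of *leftover slots* that are guaranteed to nobody. We ask whether these slots can pay for efficient reallocation.

**Theoretical difficulties.** There may be only one leftover slot, while the number of slots that change hands is unbounded. Agents have multidimensional types, may be on either side of the market, and may be very large. Moreover, participation and budget balance must both hold at every profile. The usual insurance payments that remove occasional deficits can leave an agent below its baseline, so a revenue estimate alone does not settle the question.

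**Proposed mechanism.** We study a fully scheduled block without backlog, with affine value-to-go functions, nonbinding budgets, and i.i.d. bounded regular values. Our mechanism serves the most valuable flights and gives each agent a nonnegative share of the realized gains from trade. Theorem 2 shows that the shares can be chosen to make truthful reporting optimal whenever at least one slot is left over. Theorem 1 shows that no mechanism has all four properties otherwise. If budget balance is needed only in expectation, the Vickrey–Clarke–Groves (VCG) mechanism already suffices (Theorem 3).

Our payments are agent-specific, whereas [1] settles all trades at one unit price. The four properties and the impossibility proof of [1] apply to such payments without change.

**Airport slot allocation.** Under these assumptions the answer depends only on the arithmetic of the schedule. If the airlines' flight counts have greatest common divisor $g$, exactly $g-1$ reduced capacity levels are obstructed (Corollary 1). In particular, none is obstructed if some airline has a single flight in the block.

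## II. Related Work

**Ownership and efficient trade.** Cramton, Gibbons, and Klemperer [3] showed that dispersed ownership of an asset permits efficient trade under interim participation. Galavotti, Muto, and Oyama [4] give a sufficient condition for ex post participation, which covers symmetric equal-share partnerships. Liu, Loertscher, and Marx [5] identify endowments that permit efficient consignment auctions. Types in these models are one-dimensional.

Segal and Whinston [6] allow general types. They show that the expected efficient allocation, used as the status quo, ensures interim participation when valuations are convex in the allocation. In our model that expectation is the scaled endowment, but valuations are concave, and Theorem 1 shows that this status quo can fail.

**Financing the deficit.** Our negative result is a routine application of payoff equivalence [7] and known deficit arguments [8], [9]. Tatur [10] studies the asymptotic trade-off between deficit and inefficiency in double auctions. Le, Hämäläinen, and Barilla [11] minimize the worst-case deficit under dominant strategies and interim participation. Like us, they use a fixed reference price and a price-by-price decomposition.

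Yenmez [12] finances efficient unit trade from publicly known trades, under dominant strategies and ex post constraints. His guarantee requires a public share of the largest attainable surplus that tends to one in general networks. We use Bayesian incentives and a distributional assumption, and need one slot at every market size. We know of no earlier result of this kind for multi-unit exchange, even with budget balance in expectation.

**Regular distributions and reduced forms.** Our theorem resembles Bulow–Klemperer results [13], [14], which add participants to a market. Here the participants and the capacity stay fixed. The extremal distribution $v/(1+v)$ in our estimates is familiar from prior-independent auction design [15], and Proposition 1 is a version of Border's criterion [16]. The new steps are the exchange inequality in Lemma 2(i), the size-independent estimates in Lemma 3, and their combination.

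## III. Model

The properties in [1] are defined block by block, so we fix one block and omit its index.

### A. Preliminaries

There are $n\ge2$ agents. Agent $i$ has $e_i\ge1$ flights and an initial endowment of $e_i$ slots. Capacity falls from $C=\sum_i e_i$ to $K\in\{1,\dots,C-1\}$. With $\theta=K/C$, the scaled endowment is $\bar e_i=\theta e_i$.

The *baseline* is $a_i=\lfloor\bar e_i\rfloor$, with residual $r_i=\bar e_i-a_i$. The number of leftover slots is
$$R=K-\sum_i a_i=\sum_i r_i .$$
Hence $R\ge1$ exactly when some scaled endowment is fractional. Apart from Corollary 1, our results hold for any integer baseline with all $r_i\in[0,1]$. One proof uses the endpoint $r_i=1$.

If agent $i$ leaves with its baseline, the remaining market has
$$m_i=C-e_i\ \text{ flights and }\ k_i=K-a_i=\theta m_i+r_i\ \text{ slots.}$$
Since $k_i$ is an integer and $0<\theta m_i<m_i$, we have $1\le k_i\le m_i$.

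### B. Values and Credits

The following assumptions are in force throughout.

- **(A1)** Each predicted-value-to-go function is affine and strictly increasing. We divide by its slope and measure values in credits.
- **(A2)** The $C$ flight values, in credits, are i.i.d. Their distribution $F$ has a positive continuous density $f$ on a bounded interval $[\underline v,\bar v]\subset[0,\infty)$.
- **(A3)** Agent $i$ has credit balance $w_i\ge(e_i-a_i)\bar v$. As in [1, Theorem 1], there is also a nontrader with a positive balance. It has no flights and makes no payment.

The type $\mathbf v_i=(v_i(1)\ge\dots\ge v_i(e_i))$ lists the values of agent $i$. Let $V_i(k)=\sum_{l\le k}v_i(l)$. An agent that receives $x_i$ slots and pays $T_i$ credits has *net utility*
$$V_i(x_i)-V_i(a_i)-T_i .$$
An outcome is feasible if $x_i\in\{0,\dots,e_i\}$ and $T_i\le w_i$ for all $i$, and $\sum_i x_i\le K$.

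**Definition 1.** $F$ is *regular* if $v-(1-F(v))/f(v)$ is nondecreasing.

Uniform, truncated exponential, and truncated normal distributions are regular.

## IV. Problem Formulation

### A. Normative Properties

A mechanism maps reported types to feasible outcomes. Under (A1)–(A3), the properties of [1] take the following form.

**Non-myopic individual rationality (NIR).** At every truthful profile, every net utility is nonnegative.

**Weak nontrader neutrality (WNN).** A nontrader's share of all credits never falls. Given the nontrader in (A3), this is equivalent to $\sum_iT_i\ge0$ at every profile [1, Lemma 1].

**Non-myopic Pareto efficiency (NPE).** No feasible outcome weakly raises every utility and the revenue $\sum_iT_i$, with at least one strict increase.

**Non-myopic incentive compatibility (NIC).** Truthful reporting maximizes the expected utility of every type when the other agents are truthful.

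Call an allocation *efficient* if it maximizes $\sum_iV_i(x_i)$. Efficiency implies NPE. Conversely, NIR and NPE imply efficiency. Indeed, an inefficient allocation either leaves a useful slot idle or has $v_i(x_i+1)>v_j(x_j)$ for some $i\ne j$. In the second case, $i$ gains by buying a slot from $j$ for $v_j(x_j)$ credits. This is affordable, because NIR gives $T_i+v_j(x_j)\le V_i(x_i+1)-V_i(a_i)\le w_i$.

### B. An Impossibility Result

Let $W$ be the sum of the $K$ highest values. Let $W_{-i}$ be the sum of the $k_i$ highest values of agents other than $i$. Define
$$G=W-\sum_iV_i(a_i),\qquad u_i=W-W_{-i}-V_i(a_i).$$
Here $G$ is the gain from trade, and $0\le u_i\le G$. The difference $G-u_i$ does not depend on $\mathbf v_i$.

The *VCG mechanism* allocates efficiently and charges $V_i(x_i)-V_i(a_i)-u_i$. It is a Groves mechanism, so truthful reporting is dominant. Its revenue is
$$S=G-\sum_iu_i=\sum_iW_{-i}-(n-1)W. \tag{1}$$
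Let $P$ be the $(K+1)$st highest value, which is the lowest clearing price. Put $\sigma=\mathbb ES$ and $\mu=\mathbb EP$.

**Lemma 1.** *A mechanism satisfying NIR, NPE, and NIC has expected revenue at most $\sigma$.*

**Theorem 1 (No leftover slot).** *Assume (A1)–(A3) and $R=0$. Then $\sigma<0$, and no mechanism satisfies NIR, WNN, NPE, and NIC.*

## V. Mechanism Design

VCG can run a deficit at individual profiles even when $R\ge1$. We keep its interim utilities and change the profiles at which they are delivered.

### A. Proposed Mechanism

**Definition 2.** Measurable functions $\lambda_i(\mathbf v)\ge0$ with $\sum_i\lambda_i\le1$ are *valid shares* if, for every $i$ and every $\mathbf v_i$,
$$\mathbb E_{\mathbf v_{-i}}[\lambda_iG]=\mathbb E_{\mathbf v_{-i}}[u_i]. \tag{2}$$

**Algorithm 1 (Gain sharing).** Fix valid shares. Given the reports:

1. Serve the $K$ flights of highest reported value, breaking ties by a fixed rule.
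2. Charge agent $i$ the amount $T_i=V_i(x_i)-V_i(a_i)-\lambda_iG$.

This mechanism has all four properties. It is efficient, and it is feasible because $T_i\le(e_i-a_i)\bar v\le w_i$. Net utilities are $\lambda_iG\ge0$, and revenue is $(1-\sum_i\lambda_i)G\ge0$. By (2), every report leads to the same allocation and the same expected payment as under VCG, which gives NIC.

It remains to show that valid shares exist. Consider events $A=(A_1,\dots,A_n)$ such that the pairs $(\mathbf v_i,\mathbf 1_{A_i})$ are independent across agents. Define
$$\Phi(A)=\mathbb E\big[G\,\mathbf 1_{A_1\cup\dots\cup A_n}\big]-\sum_i\mathbb E\big[u_i\mathbf 1_{A_i}\big].$$
This compares the utility owed on these events with the gains available when at least one of them occurs.

**Proposition 1.** *If $\Phi(A)\ge0$ for every such $A$, then valid shares exist.*

### B. Theoretical Analysis

#### 1) Compatibility of the four properties

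**Theorem 2 (One leftover slot suffices).** *Assume (A1)–(A3), let $F$ be regular, and let $R\ge1$. Then $\Phi(A)\ge0$ for every $A$. Consequently, valid shares exist, and Algorithm 1 satisfies NIR, WNN, NPE, and NIC.*

**Corollary 1.** *Assume (A1)–(A3), a regular $F$, and the floor baseline. Let $g=\gcd(e_1,\dots,e_n)$. The four properties are compatible if and only if $K$ is not a multiple of $C/g$.*

*Proof.* All the numbers $e_iK/C$ are integers exactly when $C$ divides $gK$. Apply Theorems 1 and 2. ∎

The proof of Theorem 2 uses two lower bounds on $\Phi$. Write
$$\alpha_i=\mathbb P(A_i),\qquad \beta=\prod_i(1-\alpha_i).$$
Let $y_1\ge\dots\ge y_{m_i}$ be the values of the agents other than $i$. For a price $p\ge0$, define
$$\Gamma_i(p)=\sum_{l\le k_i}(p-y_l)^++\sum_{l>k_i}(y_l-p)^+=k_ip+\sum_l(y_l-p)^+-W_{-i}. \tag{3}$$
This measures how far $p$ is from clearing the market without $i$.

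**Lemma 2.** *For every $A$ and every $p\ge0$:*

*(i) $\Phi(A)\ge\sigma-\beta R\mu$;*

*(ii) $\Phi(A)\ge(1-\beta)Rp-\sum_i\alpha_i\,\mathbb E\Gamma_i(p)$.*

The first bound is useful when some $A_i$ is likely to occur, and the second when all are rare. Neither uses regularity. The next lemma makes the two ranges overlap.

**Lemma 3.** *Let $F$ be regular, let $\theta m_i\ge1$ for all $i$, and set $p=F^{-1}(1-\theta)$. Then*
$$\mathbb E\Gamma_i(p)\le\kappa p\quad\text{for all } i,\qquad \sigma\ge(R-\delta)\mu,$$
*with $(\kappa,\delta)=(5/8,\,7/10)$. If $n\ge5$, one may take $(\kappa,\delta)=(29/48,\,2/3)$.*

The condition $\theta m_i\ge1$ fails only when one agent's scaled endowment exceeds $K-1$. Appendix F reduces that case to a two-agent market in which the condition holds.

#### 2) Dominant strategies

Valid shares depend on $F$. If the credit supply may fluctuate, no knowledge of $F$ is needed.

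**Theorem 3.** *Assume (A1)–(A3), let $F$ be regular, and let $R\ge1$. The VCG mechanism is feasible, satisfies NIR and NPE, and makes truthful reporting dominant. Its expected revenue satisfies*
$$0\le(R-1)\mu\le\sigma\le R\mu .$$

Selling the leftover slots at the clearing price would raise $R\mu$ in expectation. Truthfulness for the whole exchange therefore costs at most the expected price of one slot.

#### 3) The role of regularity

Agent $i$ can end below its baseline in an allocation that uses all $K$ slots exactly when $a_i\ge1$ and $k_i<m_i$. Every market with such an agent needs a restriction on $F$.

**Proposition 2.** *Suppose $a_i\ge1$ and $k_i<m_i$ for some $i$. Whatever the value of $R$, there is a distribution on $[0,1]$ satisfying (A2) for which, under (A1) and (A3), the four properties are incompatible.*

## VI. Numerical Example

Let values be uniform on $[0,1]$. With $m$ flights and $k$ slots, the unserved flights have expected total value
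$$\Lambda(m,k)=\frac{(m-k)(m-k+1)}{2(m+1)}.$$
By (1), $\sigma=(n-1)\Lambda(C,K)-\sum_i\Lambda(m_i,k_i)$. We take the nominal capacity $C=52$ and the reduced capacities 39 and 26 from [1], with two illustrative schedules.

| Flights per airline | $K$ | $R$ | $\sigma$ | Four properties |
|---|---|---|---|---|
| $(24,12,8,4,4)$ | 39 | 0 | $-0.089$ | incompatible |
| $(24,12,8,4,4)$ | 26 | 0 | $-0.119$ | incompatible |
| $(25,11,8,4,4)$ | 39 | 1 | $0.158$ | compatible |
| $(25,11,8,4,4)$ | 26 | 1 | $0.373$ | compatible |

The first schedule is obstructed only at $K=13,26,39$. The second differs by one flight and is never obstructed.

## VII. Conclusion

Under (A1)–(A3) and regularity, a proportional reduction of a fully scheduled block admits all four properties exactly when it creates a fractional endowment. The exchange is financed by the fractional parts, so the result concerns the floor baseline in the definition of NIR in [1]. It does not cover the variant there that adds a rebate for the residual to the baseline.

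The valid shares come from a separation argument, and we do not give a closed form. Whether a common unit price can achieve the same properties remains open, as do the extensions to binding budgets and carried-over demand.

## Appendix

### A. Decomposition by Value Levels

For $t\ge0$, let $D_j$ be the number of values of agent $j$ that exceed $t$. Put
$$X_j=D_j-a_j,\qquad Z=\sum_jD_j-K=\sum_jX_j-R .$$
The sum of the $k$ highest values in a list is $\int_0^\infty\min\{k,\#\text{values above }t\}\,dt$. It follows that $G$, $u_j$, $S$, and $P$ are the integrals over $t$ of
$$G^t=\sum_jX_j^+-Z^+,\qquad u_j^t=X_j^++(Z-X_j)^+-Z^+,$$
$S^t=G^t-\sum_ju_j^t$, and $\mathbf 1\{Z>0\}$, respectively. Direct simplification gives
$$Z\le0:\qquad u_j^t\ge X_j^+,\qquad S^t=-\sum_j(Z-X_j)^+\le0, \tag{4}$$
$$Z>0:\qquad u_j^t=(-X_j)^++(X_j-Z)^+,\qquad S^t=R-\sum_j(X_j-Z)^+\le R. \tag{5}$$
In particular $u_j^t\ge0$, so for every $i$,
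$$S^t\le G^t-u_i^t\le\sum_{j\ne i}X_j^+. \tag{6}$$

### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The mechanism is efficient by Section IV-A. By NIC, the interim net utility of agent $i$ is a maximum of affine functions of $\mathbf v_i$. It is convex and Lipschitz, with subgradient
$$\big(\mathbb P(x_i\ge l\mid\mathbf v_i)-\mathbf 1\{l\le a_i\}\big)_l .$$
At a type with positive entries, the efficient $x_i$ is almost surely unique, so this subgradient equals that of VCG. The type space is convex and has nonempty interior. The two interim utilities therefore differ by a constant.

Consider the type with $a_i$ values equal to $\bar v$ and all other values equal to $\underline v$. Giving it exactly $a_i$ slots is always efficient, so its VCG net utility is zero. By NIR, the mechanism gives this type, and hence every type, at least its VCG interim utility. Expected revenue is thus at most $\mathbb EG-\sum_i\mathbb Eu_i=\sigma$. ∎

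*Proof of Theorem 1.* When $R=0$, (4) and (5) give $S^t\le0$ at all levels. With positive probability, all values are distinct and those of agent 1 exceed all the others. Then $x_1=\min\{e_1,K\}>a_1$, so $x_j<a_j$ for some $j$.

For $t$ strictly between the $K$th and $(K+1)$st highest values, we have $Z=0$ and $X_j=x_j-a_j<0$. Hence $S^t<0$ by (4), and $\sigma<0$. By Lemma 1, WNN cannot hold together with the other three properties. ∎

### C. Proof of Proposition 1

The vectors $\lambda\ge0$ with $\sum_i\lambda_i\le1$ form a weakly compact convex subset of $(L^2)^n$. Their image under $\lambda\mapsto(\mathbb E[\lambda_iG\mid\mathbf v_i])_i$ is therefore closed and convex. Suppose it omits $(\mathbb E[u_i\mid\mathbf v_i])_i$. Separation then gives square-integrable functions $\varphi_i(\mathbf v_i)$ with
$$\sum_i\mathbb E[\varphi_iu_i]>\max_\lambda\sum_i\mathbb E[\varphi_i\lambda_iG]=\mathbb E\big[G\max_i\varphi_i^+\big].$$
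Apply the hypothesis to $A_i=\{\varphi_i>s\}$ and integrate over $s>0$. This gives $\sum_i\mathbb E[\varphi_i^+u_i]\le\mathbb E[G\max_i\varphi_i^+]$, a contradiction because $u_i\ge0$.

So some $\lambda$ satisfies (2) outside a null set of types for each agent. Call these types exceptional. If only agent $i$ reports an exceptional type, reset $\lambda_i=u_i/G$, with $0/0=0$, and set the other shares to zero. If several agents do so, set all shares to zero. The other agents are almost surely not exceptional, so (2) now holds for every type. ∎

### D. Proof of Lemma 2

*Part (i).* If $\beta=0$, some $A_i$ has probability one, and $\Phi\ge\mathbb EG-\sum_i\mathbb Eu_i=\sigma$. Assume $\beta>0$, and draw the following independently:

- for each $j$, a type $\mathbf v_j'$ from the law of $\mathbf v_j$ given $A_j^c$;
- for each $j$, a type $\mathbf v_j''$ from the law of $\mathbf v_j$ given $A_j$ (any type if $\alpha_j=0$);
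- a set $L$ of agents that contains each $j$ independently with probability $\alpha_j$.

For a set $M$, let $\mathbf v^M$ be the profile with $\mathbf v_j''$ for $j\in M$ and $\mathbf v_j'$ otherwise. Then $(\mathbf v^L,L)$ has the law of $(\mathbf v,\{j:A_j\text{ occurs}\})$. Define $b(\emptyset)=0$, and $b(M)=\sum_{j\notin M}u_j(\mathbf v^M)$ for $M\ne\emptyset$. Since $G-\sum_{j\in L}u_j=S+\sum_{j\notin L}u_j$,
$$\Phi=\sigma-\beta\,\mathbb ES(\mathbf v^\emptyset)+\mathbb Eb(L). \tag{7}$$

We claim that, for every realization,
$$S(\mathbf v^\emptyset)\le R\,P(\mathbf v^L)+\sum_{M\subseteq L}b(M). \tag{8}$$
It suffices to prove this at each level $t$, where we write $b^t\ge0$ for the integrand of $b$. If $Z(\mathbf v^\emptyset)\le0$ or $Z(\mathbf v^L)>0$, it follows from (4) and (5).

Otherwise choose an inclusion-minimal $M\subseteq L$ with $Z(\mathbf v^M)\le0$. This set is nonempty. Let $X_j$ and $Z$ refer to $\mathbf v^M$. By (4),
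$$b^t(M)\ge\sum_{j\notin M}X_j^+ .$$
If $M=\{i\}$, the right side is at least $S^t(\mathbf v^\emptyset)$ by (6), because the two profiles differ only at $i$.

Now suppose $|M|\ge2$, and take $j\in M$. The set $M\setminus\{j\}$ is nonempty, and $Z(\mathbf v^{M\setminus\{j\}})>0$ by minimality. The quantity $X_j-Z=R-\sum_{l\ne j}X_l$ does not depend on the type of $j$. So (5) gives
$$b^t(M\setminus\{j\})\ge u_j^t(\mathbf v^{M\setminus\{j\}})\ge X_j-Z.$$
Adding these bounds and using $Z\le0$,
$$b^t(M)+\sum_{j\in M}b^t(M\setminus\{j\})\ge\sum_{j=1}^nX_j-|M|Z=R-(|M|-1)Z\ge R\ge S^t(\mathbf v^\emptyset).$$
This proves (8).

For every $M$, we have $\beta\,\mathbb P(M\subseteq L)=\beta\prod_{j\in M}\alpha_j\le\mathbb P(L=M)$. Multiply (8) by $\beta$ and take expectations, using the independence of $L$ from the drawn types. This gives $\beta\,\mathbb ES(\mathbf v^\emptyset)\le\beta R\mu+\mathbb Eb(L)$. Substitution in (7) proves (i).

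*Part (ii).* Let $g_j=\sum_l(v_j(l)-p)^++pa_j-V_j(a_j)$, which is nonnegative. The inequality $W\le Kp+\sum_{j,l}(v_j(l)-p)^+$ and (3) give
$$G\le Rp+\sum_jg_j,\qquad G-u_i=Rp+\sum_{j\ne i}g_j-\Gamma_i(p).$$
Let $N=\sum_i\mathbf 1_{A_i}$. Since $G-u_i$ is independent of $A_i$,
$$\Phi=\sum_i\alpha_i\,\mathbb E[G-u_i]-\mathbb E[G(N-1)^+].$$
We have $\mathbb E(N-1)^+=\sum_i\alpha_i-(1-\beta)$. Also $(N-1)^+\le\sum_{i\ne j}\mathbf 1_{A_i}$, and this sum is independent of $g_j$. Therefore
$$\mathbb E[G(N-1)^+]\le Rp\Big(\sum_i\alpha_i-(1-\beta)\Big)+\sum_j\mathbb Eg_j\sum_{i\ne j}\alpha_i .$$
On substitution the terms in $g_j$ cancel, leaving (ii). ∎

### E. Proof of Lemma 3

*Step 1: Reduction to one distribution.* Let $Q(q)=F^{-1}(1-q)$. By regularity, $qQ(q)$ is concave. It is nonnegative at $q=1$, so $\eta(q)=qQ(q)/(1-q)$ is nondecreasing on $(0,1)$. Represent each value as
$$v=Q(q)=\eta(q)\,\xi,\qquad \xi=(1-q)/q,$$
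with $q$ uniform on $(0,1)$. Then $\mathbb P(\xi>x)=1/(1+x)$. A star marks quantities computed with the values $\xi$. Put $p^*=1/\theta-1$, so that $p=\eta(\theta)p^*$.

The differences $v-p$ and $\xi-p^*$ have the same sign, and monotonicity of $\eta$ gives $|v-p|\le\eta(\theta)|\xi-p^*|$. Both sets of values rank the flights in the same way. The first expression in (3) therefore gives
$$\mathbb E\Gamma_i(p)\le\frac p{p^*}\,\mathbb E\Gamma_i^*(p^*). \tag{9}$$

Let $\mu_d$ be the mean of the $d$th highest of the $C$ values. In (1), this value has coefficient $N_d-(n-1)\mathbf 1\{d\le K\}$, where $N_d\in\{0,\dots,n-1\}$ counts the sums $W_{-i}$ that contain it. We have $N_1=n-1$, because every $k_i\ge1$. Each $N_d$ depends only on the ranking, which is independent of the order statistics. Hence
$$\sigma=\sum_{d=2}^Cc_d\mu_d,\qquad c_d\le0\ \ (d\le K),\qquad c_d\ge0\ \ (d>K),$$
and $\sigma^*=\sum_{d=2}^Cc_d\mu_d^*$ with the same coefficients.

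Let $q_{(d)}$ be the $d$th smallest of $C$ uniform variables. For $d\ge2$, its density times $(1-q)/q$ equals $(C-d+1)/(d-1)$ times the density of $q_{(d-1)}$. Thus
$$\mu_d^*=\frac C{d-1}-1,\qquad \frac{\mu_d}{\mu_d^*}=\mathbb E\,\eta(q_{(d-1)}). \tag{10}$$
The ratio is nondecreasing in $d$ and equals $\mu/p^*$ at $d=K+1$. The signs of the $c_d$ now give
$$\sigma\ge\frac{\mu}{p^*}\,\sigma^*. \tag{11}$$

*Step 2: Evaluation.* Let $\psi$ be the digamma function, and define
$$\omega(x)=\ln x-\psi(x),\qquad \chi(x)=\omega(\theta x)-\omega(x),\qquad c=\theta-1-\ln\theta .$$
Let $\Lambda^*(m,k)$ be the expected sum of all but the $k$ highest of $m$ values $\xi$. For $1\le k\le m$, summing the means in (10) gives
$$\Lambda^*(m,k)=m\big(\psi(m)-\psi(k)\big)-m+k .$$
The function $\psi$ is concave and $\psi(x+1)-\psi(x)=1/x$. Since $r_i\in[0,1]$, we get $\psi(k_i)\ge\psi(\theta m_i)+r_i/(\theta m_i)$. Consequently,
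$$\Lambda^*(C,K)=C\big(\chi(C)+c\big),\qquad \Lambda^*(m_i,k_i)\le m_i\big(\chi(m_i)+c\big)-r_ip^* .$$

In (1), write each welfare term as total value minus unserved value. The totals cancel at every profile. Since $\sum_im_i=(n-1)C$,
$$\sigma^*=(n-1)\Lambda^*(C,K)-\sum_i\Lambda^*(m_i,k_i)\ge Rp^*-\sum_im_i\big(\chi(m_i)-\chi(C)\big). \tag{12}$$
Also $\mathbb E\min\{\xi,p^*\}=-\ln\theta$, so (3) gives
$$\mathbb E\Gamma_i^*(p^*)=k_ip^*+m_i\ln\theta+\Lambda^*(m_i,k_i)\le m_i\chi(m_i). \tag{13}$$

*Step 3: Estimates.* Binet's formula [17] states that, for $x>0$,
$$\omega(x)=\frac1{2x}+\int_0^\infty\frac{\nu(ds)}{x^2+s^2},\qquad \nu(ds)=\frac{2s\,ds}{e^{2\pi s}-1},$$
and $\nu$ has total mass $1/12$. We have
$$\frac{d^2}{dy^2}\,\frac1{e^{2y}+s^2}=\frac{4e^{2y}(e^{2y}-s^2)}{(e^{2y}+s^2)^3}\le4e^{-2y}.$$
So $h(y)=\omega(e^y)$ satisfies $h''(y)\le\frac12e^{-y}+\frac13e^{-2y}$. For $0<m<x$, it follows that
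$$\chi(m)-\chi(x)=\int_{\ln m}^{\ln x}\!\int_{\ln\theta}^0h''(y+z)\,dz\,dy\le p^*\Big(\frac1m-\frac1x\Big)\Big[\frac12+\frac{1+1/\theta}{12}\Big(\frac1m+\frac1x\Big)\Big].$$

Put $\kappa_i=\frac12+\frac1{12}\big(\frac1{\theta m_i}+\frac1{m_i}\big)$. Letting $x\to\infty$ gives $m_i\chi(m_i)\le\kappa_ip^*$. Taking $x=C$ and using $\sum_i(1-m_i/C)=1$ gives
$$\sum_im_i\big(\chi(m_i)-\chi(C)\big)\le p^*\Big[\max_i\kappa_i+\frac1{12}\Big(\frac1K+\frac1C\Big)\Big].$$
The condition $\theta m_i\ge1$ implies $m_i\ge2$, $K\ge2$, and $C\ge3$. Hence $\kappa_i\le5/8$, and the last bracket is at most $25/36<7/10$. If $n\ge5$, then $m_i\ge4$ and $C\ge5$. In that case $\kappa_i\le29/48$, and the bracket is at most $53/80<2/3$. Combining these bounds with (9) and (11)–(13) proves the lemma. ∎

### F. Proof of Theorem 2

*Case 1: $\theta m_i\ge1$ for all $i$.* Take $p$, $\kappa$, and $\delta$ from Lemma 3, using the second pair of constants when $n\ge5$. If $(1-\beta)R\ge\delta$, then Lemma 2(i) gives
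$$\Phi\ge\big((1-\beta)R-\delta\big)\mu\ge0.$$
Otherwise $\beta>1-\delta$, since $R\ge1$. By Lemma 2(ii), it then suffices to show $\kappa\sum_i\alpha_i\le1-\beta$.

For $n\le4$, put $z=\beta^{1/4}>0.7$. Pad the $\alpha_i$ with zeros to four terms. The AM–GM inequality gives $\sum_i\alpha_i\le4(1-z)$, so
$$1-\beta=(1-z)(1+z+z^2+z^3)\ge\tfrac52(1-z)\ge\tfrac58\sum_i\alpha_i .$$
For $n\ge5$, we have $\beta>1/3$. Convexity of $-\ln$ on $[1/3,1]$ gives
$$\sum_i\alpha_i\le-\ln\beta\le\tfrac32(\ln3)(1-\beta).$$
This suffices, because $\frac{29}{48}\cdot\frac32\ln3<0.996$.

*Case 2: $\theta m_1<1$, after relabeling.* Write $m=m_1$. Then $a_1=K-1$, all other baselines are zero, and $k_1=1$. Also $Km<C$, so $e_1>(K-1)m$, and in particular $e_1\ge K$.

Let $Y$ be the highest value outside agent 1, let $y=v_1(K)$, and let $H=W-V_1(K)$. Then $G=y+H$ and $u_1=G-Y$. With $D=\sum_jD_j$, the level-$t$ integrands are
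$$H^t=\min\{K,D\}-\min\{K,D_1\},\qquad u_j^t=\min\{K,D\}-\min\{K,D-D_j\}\quad(j\ne1).$$
Concavity of $\min\{K,\cdot\}$ gives $\sum_{j\ne1}u_j\le H$. Setting $B=\bigcup_{j\ne1}A_j$, we obtain
$$\Phi\ge\mathbb E\big[Y\mathbf 1_{A_1}+y\,\mathbf 1_{B\setminus A_1}-H\,\mathbf 1_{A_1\cap B}\big], \tag{14}$$
with equality when $n=2$. If $K=1$ or $m=1$, at most one flight outside agent 1 is served. Then $H\le Y$, and (14) is nonnegative.

Suppose $K,m\ge2$. Form a two-agent market with the same capacity $K$. Its first agent keeps a uniformly random subset of $(K-1)m\ge K$ flights of agent 1 and has baseline $K-1$. Its second agent holds all $m$ other flights and has baseline $0$. Assign them the events $A_1$ and $B$. The flight values are still i.i.d., and the two type–event pairs are independent.

Deleting flights of agent 1 leaves $Y$ unchanged and weakly lowers $y$. It weakly raises $H$, since $H^t$ is nonincreasing in $D_1$ when the other $D_j$ are fixed. The right side of (14) is therefore at least the value of $\Phi$ in the new market.

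The new market has $Km$ flights, scaling factor $1/m$, and scaled endowments $(K-1,1)$. Its residuals are $(0,1)$, so it has one leftover slot. The quantities $\theta m_i$ in this market are $1$ and $K-1$, so Case 1 applies.

Thus $\Phi\ge0$ in all cases. Proposition 1 and the verification in Section V-A complete the proof. ∎

### G. Proof of Theorem 3

VCG is efficient and truthful in dominant strategies. Since $u_i\ge0$, it satisfies NIR and charges at most $(e_i-a_i)\bar v\le w_i$. By (4) and (5), $S\le RP$, so $\sigma\le R\mu$.

If $R=1$, apply Theorem 2 with every $A_i$ certain to get $\sigma\ge0$. If $R\ge2$, then $\theta m_i=k_i-r_i\ge R-1\ge1$ for all $i$, and Lemma 3 gives $\sigma\ge(R-7/10)\mu$. ∎

### H. Proof of Proposition 2

First let each value be $1$ with probability $\varepsilon$ and $0$ otherwise. Then $S=S^t$ for any $t\in(0,1)$. Let $E$ be the event that agent $i$ has no value equal to $1$ and the other agents have exactly $k_i+1$ such values. On $E$ we have $Z=1-a_i\le0$ and $Z-X_i=1$, so $S\le-1$ by (4). Together with (4) and (5) off $E$, this gives
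$$\mathbb ES\le R\,\mathbb P(Z>0)-\mathbb P(E).$$
The first term is $O(\varepsilon^{K+1})$. Since $k_i<m_i$, the probability $\mathbb P(E)$ has exact order $\varepsilon^{k_i+1}$, and $k_i+1\le K$. Hence $\mathbb ES<0$ for small $\varepsilon$.

The function $S$ is continuous on $[0,1]^C$. The two-point law is a weak limit of distributions with positive continuous densities on $[0,1]$, so one of these has $\sigma<0$. Lemma 1 completes the proof. ∎
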